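# On the Optimal Width of Over-Parameterized Variational Autoencoders: A Gaussian Smoothing Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural tangent kernel (NTK) analysis of Wang and Huang gives linear convergence of the reconstruction loss of a variational autoencoder (VAE) at a width proportional to $\lambda_0^{-4}$, where $\lambda_0$ is the least eigenvalue of the limiting kernel. We ask how far this exponent can be lowered. For latent noise level $\sigma$, let
$$\alpha(\sigma)=\frac{\tanh\tau}{\tau},\qquad \tau=\operatorname{arsinh}(\sigma/\sqrt2).$$
We construct two-point problems, with activations arbitrarily close to the identity, on which the convergence rate fails at width $\lambda_0^{-\alpha+\varepsilon}$. Conversely, width $\lambda_0^{-\alpha-\varepsilon}$, times a polynomial in the sample size and dimension, suffices whenever the network reconstructs its own input and the activation has nonzero mean slope. The optimal exponent for autoencoding is therefore exactly $\alpha(\sigma)$, which is less than one. For an arbitrary frozen encoder, every exponent above $1+\alpha$ suffices. The main tool is a sharp, dimension-free reverse Hölder inequality for Gaussian smoothing.

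**Keywords:** Variational Auto-encoder, Neural Tangent Kernel, Width Lower Bound, Reverse Hölder Inequality

## 1 Introduction

A VAE [2] passes its input through a layer of noisy latent units. Wang and Huang [1] studied the regime in which the number $m$ of these units is large. For $n$ samples in dimension $d$, their Theorem 1 states that, with probability $1-\delta$, gradient flow on the reconstruction loss satisfies
$$\mathcal L(t)\le e^{-\lambda_0t/n}\,\mathcal L(0)\qquad\text{for all }t\ge0. \tag{1}$$
The leading term of their width requirement is $n^5d^3/(\lambda_0^4\delta^2)$.

The power of $\lambda_0$ matters particularly in this model. Averaging over the latent noise smooths every unit, and this can make $\lambda_0$ exponentially small in $n$, even for ReLU units on equally spaced data (Section 6). The exponent of $\lambda_0$ then dominates all other factors.

The same smoothing also limits how much of the kernel can be carried by rare units. We quantify this effect exactly. Our contributions are:

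- **A lower bound.** No width condition with exponent below $\alpha(\sigma)$ implies (1), whatever its dependence on $n$, $d$ and $\delta$.
- **A matching upper bound.** Every exponent above $\alpha(\sigma)$ suffices for kernel concentration, and for (1) in the autoencoding setting. Means, variances and output weights are all trained. For arbitrary encoders, the exponent $4$ drops to $1+\alpha+\varepsilon$, which is below $2$.
- **A sharp inequality.** For bounded $h$, we find the best power of the Gaussian $L^2$ norm of the smoothing of $h$ that controls its $L^p$ norm. The inequality has constant one in every dimension.

## 2 Related Work

**Width of over-parameterized networks.** Convergence proofs based on the NTK [3] usually follow Du et al. [4] in keeping the kernel near its initial value, and ours does too. The bounds of [4], and those of Nguyen et al. [5] for deterministic autoencoders, scale as $\lambda_0^{-4}$. Oymak and Soltanolkotabi [6] obtain exponent $2$ for smooth activations, and Munteanu et al. [7] obtain it for ReLU with a coupled initialization.

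For the initial Gram matrix alone, exponent $1$ suffices [6]. Avron et al. [8] show that the analogous linear dependence on the inverse ridge parameter is tight for random Fourier features. We borrow the use of whitened features from [8, 9], and the measure of target complexity from Arora et al. [10]. Wide stochastic networks are also analyzed in [11, 12]. We know of no earlier width exponent that depends on the noise level.

**Inequalities for Gaussian smoothing.** Hypercontractivity [13] bounds a smoothed function by a norm of the original one. We need a bound by the norm of the smoothed function itself, which may be far smaller. We use the variational formula of Boué and Dupuis [14], whose application to functional inequalities is due to Borell [15] and Lehec [16]; see also [17]. Complex analysis has been used for moment comparison before, for example in [18]. Our additional step is to multiply the drift in the variational formula by a complex number, which reduces the question to a planar one. The Hermite diagonalization in Lemma 2 is classical [19].

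## 3 Problem Setup and Preliminary

### 3.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|\cdot\|$ for the spectral norm. The standard Gaussian measure is $\gamma$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. With $\zeta\sim\gamma$, let $P_sh(w)=\mathbb E\,h(w+s\zeta)$.

Fix $\sigma>0$ and put
$$\tau=\operatorname{arsinh}\frac{\sigma}{\sqrt2},\qquad \kappa=\tanh\tau=\frac{\sigma}{\sqrt{2+\sigma^2}},\qquad \alpha=\frac\kappa\tau,\qquad \rho=\frac1{\sqrt{1+\sigma^2}}.$$
Constants $c,C>0$ may change between lines. They depend only on $\sigma$ and the Lipschitz bound $L$ below, except that in the lower bounds they may also depend on the fixed parameters $\varepsilon$ and $\xi$.

### 3.2 Stochastic Neural Network and Objective Function

We use the model of [1]. A frozen encoder maps each sample $x_i\in\mathbb R^d$ to $x_i^{(e)}\in\mathbb R^d$. Unit $r$ has output, mean and variance weights $\theta_r=(a_r,w_r,s_r)\in\mathbb R^{3d}$. The mean reconstruction and the loss are
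$$\hat f(x_i)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\mathbb E_\zeta\,\phi\big((w_r+s_r\odot\zeta)^\top x_i^{(e)}\big),\qquad \mathcal L=\frac1{2n}\sum_{i=1}^n|\hat f(x_i)-x_i|^2 .$$
Here $\phi$ is the composition of the activation and the decoder nonlinearity.

Initially all $a_r,w_r$ are independent standard Gaussian vectors, and $s_r=\sigma\mathbf 1$. All three groups of weights follow $\dot\theta=-\nabla\mathcal L$. As in Theorem 1 of [1], the loss has no KL term.

### 3.3 Classical Tools

**Variational formula [14].** Let $B$ be a Brownian motion in $\mathbb R^d$. For bounded measurable $V$,
$$\log\int e^V d\gamma=\sup_v\ \mathbb E\Big[V\Big(B_1+\int_0^1v_t\,dt\Big)-\frac12\int_0^1|v_t|^2dt\Big], \tag{2}$$
where $v$ ranges over progressively measurable processes with $\mathbb E\int_0^1|v_t|^2dt<\infty$.

**Moment inequalities.** For $2\le p\le4$, one has $\|g-\int g\,d\gamma\|_p\le C\|\nabla g\|_p$ with an absolute constant [20]. For independent centered $Y_r$ and $1\le q\le2$, one has $\mathbb E|\sum Y_r|^q\le2\sum\mathbb E|Y_r|^q$ [21].

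**Hermite functions.** The functions $\chi_i(x)=\mathrm{He}_i(x)e^{-x^2/4}/\sqrt{i!}$ are orthonormal in $L^2(dx/\sqrt{2\pi})$. They satisfy $|\chi_i|\le1$ [22] and
$$x\chi_i=\sqrt{i+1}\,\chi_{i+1}+\sqrt i\,\chi_{i-1},\qquad 2\chi_i'=\sqrt i\,\chi_{i-1}-\sqrt{i+1}\,\chi_{i+1}. \tag{3}$$
Locally uniformly in $t>0$, the Plancherel–Rotach formula [23, Theorem 8.22.9] gives
$$\log\chi_k(2\sqrt k\cosh t)^2=-k(\sinh2t-2t)+o(k). \tag{4}$$

## 4 Theoretical Results

### 4.1 Definition and Assumptions

For $u\in\mathbb R^n$, set
$$h_u(w)=\sum_iu_i\,\phi(w^\top x_i^{(e)}),\qquad g_u(w,s)=\mathbb E\,h_u(w+s\odot\zeta).$$
When all $s_j>0$, the function $g_u$ is smooth and $\partial_{s_j}g_u=s_j\partial_{w_j}^2g_u$.

**Definition 1 (Stochastic NTK).** Let $J$ be the Jacobian of the $nd$ outputs with respect to $\theta$, and let $\Theta=JJ^\top$. Its mean at initialization is $\Theta^\infty=K\otimes I_d$, where
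$$u^\top Ku=\int\big(g_u^2+|\nabla_{w,s}\,g_u|^2\big)(w,\sigma\mathbf 1)\,d\gamma(w).$$
Put $\lambda_0=\lambda_{\min}(K)$ and $R=|K^{-1/2}X|$, where $X\in\mathbb R^{n\times d}$ has rows $x_i$.

**Assumption 4.1.** The function $\phi$ is $L$-Lipschitz with $|\phi(0)|\le L$. Moreover $|x_i^{(e)}|=1$, $|x_i|\le1$ and $\lambda_0>0$.

We call the problem *autoencoding* if $x_i^{(e)}=x_i$ and the mean slope $\mu=\mathbb E\,\phi'(Z/\rho)$, with $Z\sim N(0,1)$, is nonzero. ReLU, tanh and softplus all have $\mu\ne0$. In this case $\int\nabla_wg_u\,d\gamma=\mu X^\top u$, so Jensen's inequality gives $K\succeq\mu^2XX^\top$. Hence
$$R\le\sqrt d/|\mu|, \tag{5}$$
however small $\lambda_0$ is.

### 4.2 Optimization Analysis

**Theorem 1 (Lower bound).** Fix $\sigma>0$ and $0<\varepsilon<\alpha$. Take $d=1$, $n=2$ and $x_i=x_i^{(e)}=\pm1$. There are $c>0$ and a sequence of smooth activations, with $\|\phi-\mathrm{id}\|_{C^2(\mathbb R)}\to0$ and $0<\lambda_0\to0$, with the following property. For any widths
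$$\log^{11}(1/\lambda_0)\le m\le\lambda_0^{-\alpha+\varepsilon},$$
with probability tending to one,
$$\lambda_{\min}(\Theta(0))\le\lambda_0^{1+c}\qquad\text{and}\qquad \mathcal L(t)\ge\lambda_0^2\,\mathcal L(0)\quad\text{for all }t\le\lambda_0^{-1-c}.$$

These activations satisfy the smoothness assumptions of [1] with uniform constants. At time $\lambda_0^{-1-c}$, inequality (1) would give relative loss at most $\exp(-\lambda_0^{-c}/2)$. So (1) fails, and it still fails if its rate is reduced by any constant factor.

**Theorem 2 (Upper bound).** Let Assumption 4.1 hold, and let $0<\varepsilon\le1/4$ and $0<\delta<1$. Put $\Xi=2nd\,\delta^{-1}\log(e+n/\lambda_0)$. Each of the following holds with probability at least $1-\delta$.

(a) If $m\ge\Xi^{C/\sqrt\varepsilon}(n/\lambda_0)^{\alpha+\varepsilon}$, then $\frac34\Theta^\infty\preceq\Theta(0)\preceq\frac54\Theta^\infty$.

(b) If $m\ge\big(\Xi(1+R)\big)^{C/\sqrt\varepsilon}(n/\lambda_0)^{\alpha+\varepsilon}$, then $\Theta(t)\succeq\frac12\Theta^\infty$ for all $t$, and (1) holds.

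(c) If $\phi'$ is Lipschitz and $m\ge\Xi^{C/\sqrt\varepsilon}(n/\lambda_0)^{1+\alpha+\varepsilon}$, then the conclusion of (b) holds for every $R$.

The two theorems and (5) determine the exponent.

**Corollary 1.** Fix $\sigma>0$, and consider autoencoding problems with $L=2$ and $|\mu|\ge1/2$. The infimum of the exponents $\beta$ for which $m\ge\mathrm{poly}(n,d,1/\delta)\,\lambda_0^{-\beta}$ guarantees (1) with probability $1-\delta$ equals $\alpha(\sigma)$.

The exponent decreases from $1$ to $0$ as $\sigma$ grows. For example, $\alpha(1)\approx0.88$ and $\alpha(10)\approx0.37$. We have not optimized the polynomial factors, so the gain over earlier bounds concerns ill-conditioned problems.

### 4.3 Smoothing Effect of the Latent Noise

**Theorem 3 (Reverse Hölder inequality).** Let $2<p<\infty$. Let $\mathcal H$ be a nonempty family of measurable functions $\mathbb R^d\to[-M,M]$, and put $G=\sup_{h\in\mathcal H}|P_\sigma h|$. Then
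$$\|G\|_p\le M^{\vartheta}\,\|G\|_2^{1-\vartheta},\qquad \vartheta=\frac{\operatorname{artanh}\big((1-2/p)\kappa\big)}{\operatorname{artanh}\kappa}.$$
No smaller $\vartheta$ works, even for single functions on $\mathbb R$ and with an extra constant factor.

Boundedness alone gives the exponent $1-2/p$. The ratio $\vartheta/(1-2/p)$ tends to $\alpha$ as $p\downarrow2$, and this ratio becomes the width exponent.

## 5 Proofs

We first prove Theorem 3. Its extremal functions then supply the lower bound, and the inequality itself supplies the upper bound.

### 5.1 The Reverse Hölder Inequality

Write $q=p/2$ and $b=1-2/p$.

**Lemma 1.** Let $E>0$. Suppose $u$ is continuous and subharmonic on $\mathbb C$, and that for real $x,y$,
$$u(x)\le x^2/2-E,\qquad u(x+\mathrm iy)\le y^2/\sigma^2 .$$
Then $qu(x)-x^2/2\le-qE(1-\vartheta)$ for all $x\ge0$.

*Proof.* Put $x_0=\sqrt{2\alpha E}$ and $z=x_0\cosh(t+\mathrm i\varphi)$, for $0\le t\le\tau$ and $\varphi\in\mathbb R/2\pi\mathbb Z$. The function
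$$U(t,\varphi)=-E+\frac{\alpha E}2\Big[1+\frac{2t}\kappa+\Big(\cosh2t-\frac{\sinh2t}\kappa\Big)\cos2\varphi\Big]$$
is harmonic on this cylinder. Its boundary values are
$$U(0,\varphi)=-E+\alpha E\cos^2\varphi=\frac{z^2}2-E,\qquad U(\tau,\varphi)=\alpha E\sin^2\varphi=\frac{(\operatorname{Im}z)^2}{\sigma^2},$$
where we used $\sigma^2=2\sinh^2\tau$. The maximum principle gives $u(z)\le U(t,\varphi)$. Thus, for $x=x_0\cosh t$,
$$qu(x)-\frac{x^2}2\le qU(t,0)-\frac{x^2}2=-qE+\frac{qE}\tau\big[b\kappa\cosh^2t-\sinh t\cosh t+t\big]. \tag{6}$$
The bracket has derivative $(b\kappa-\tanh t)\sinh2t$. Its maximum is attained at $t=\vartheta\tau$ and equals $\vartheta\tau$.

For $0\le x\le x_0$, the first hypothesis bounds $qu(x)-x^2/2$ by the right side of (6) at $t=0$. For $x\ge x_0\cosh\tau$, the inequality $u(x)\le0$ bounds it by the right side at $t=\tau$. ∎

*Proof of Theorem 3.* Normalize $M=1$. The functions $P_\sigma h$ are uniformly Lipschitz, so a countable subfamily has the same supremum. By monotone convergence we may take $\mathcal H$ finite. We may also add a positive constant function to $\mathcal H$ and let it tend to zero at the end. If $\|G\|_2=1$ there is nothing to prove, so let $E=-\log\|G\|_2^2>0$.

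The Gaussian convolution formula extends each $P_\sigma h$ to an entire function on $\mathbb C^d$, with
$$|P_\sigma h(x+\mathrm iy)|\le e^{|y|^2/(2\sigma^2)} .$$
Hence $V=\log\max_h|P_\sigma h|^2$ is continuous, plurisubharmonic and bounded below, and $V(x+\mathrm iy)\le|y|^2/\sigma^2$.

Write any drift in (2) as $\varrho v$, with $\varrho\ge0$ and $\mathbb E\int_0^1|v_t|^2dt=1$. Let $D=\int_0^1v_t\,dt$, so that $\mathbb E|D|^2\le1$. Define
$$u(z)=\mathbb E\,V(B_1+zD),\qquad z\in\mathbb C .$$
By dominated convergence and Fubini's theorem, $u$ is continuous and subharmonic. It satisfies $u(x+\mathrm iy)\le y^2/\sigma^2$. For real $x$, formula (2) with the drift $xv$ gives $u(x)-x^2/2\le-E$.

Lemma 1 now yields
$$\mathbb E\,qV(B_1+\varrho D)-\varrho^2/2\le-qE(1-\vartheta).$$
By (2), the supremum of the left side over all drifts is $\log\|G\|_p^p$. This proves the inequality.

For sharpness, take $h=\chi_k(\cdot/\ell)$ from Lemma 2 below, and let $g=P_\sigma h$ and $E=2k\tau$. Then $|h|\le1$ and $\log\|g\|_2^2=-E+O(1)$. By (4),
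$$\log g(x_0\cosh t)^2=U(t,0)+o(k)$$
uniformly near $t=\vartheta\tau$. Integrating over a shrinking neighborhood of this point gives $\log\|g\|_p^p\ge-qE(1-\vartheta)-o(k)$. ∎

### 5.2 The Lower Bound

**Lemma 2.** With $\ell^2=\kappa/(1-\kappa^2)$,
$$P_\sigma[\chi_i(\cdot/\ell)](w)=(1+\kappa)^{-1/2}\,e^{-i\tau}\,e^{w^2/4}\,\chi_i(w/\sqrt\kappa),\qquad i=0,1,2,\dots$$

*Proof.* Let $\mathcal G(t,x)=e^{tx-t^2/2-x^2/4}=\sum_it^i\chi_i(x)/\sqrt{i!}$. Since $\sigma^2=2\kappa\ell^2$, Gaussian integration gives
$$P_\sigma[\mathcal G(t,\cdot/\ell)](w)=\frac1{\sqrt{1+\kappa}}\exp\Big(\frac{tw/\ell-w^2/(4\ell^2)+\kappa t^2}{1+\kappa}-\frac{t^2}2\Big).$$
As $e^{-2\tau}=(1-\kappa)/(1+\kappa)$, this equals $(1+\kappa)^{-1/2}e^{w^2/4}\,\mathcal G(te^{-\tau},w/\sqrt\kappa)$. Compare coefficients of $t^i$. ∎

We next move almost all the mass of a Hermite function to the edge of its oscillatory region. The resulting feature is significant only at weights that a narrow network is unlikely to sample.

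**Lemma 3.** Fix $0<\xi<1/10$. For large even $k$, there are an even smooth $h$ with $\|h\|_{C^2}\le C/k$ and a number $A=e^{-(1+\xi)\tau k+O(\log k)}$ such that $g(w,s)=P_sh(w)$ satisfies:

(i) At $s=\sigma$, $\|g\|_2=\kappa^{1/4}A$ and $\|\nabla_{w,s}g\|_2\le CkA$.

(ii) If $w^2\le4\kappa(1-2\xi)k$ and $|s-\sigma|\le k^{-3}$, then $|g|+|\nabla_{w,s}g|\le A\,e^{w^2/4-\xi^2k/3}$.

*Proof.* Let $j$ be the largest even integer at most $\xi k$, and put $N=k+j$. Normalize $x^j\chi_k$ in $L^2(dx/\sqrt{2\pi})$:
$$\psi=\frac{x^j\chi_k}{\mathcal N}=\sum_{i\le N}c_i\chi_i,\qquad \sum_i c_i^2=1 .$$
Iterating (3), each closed walk of length $j$ contributes at least $(k-j)^{j/2}$ to the coefficient of $\chi_k$ in $x^j\chi_k$. Therefore
$$\mathcal N\ge\binom j{j/2}(k-j)^{j/2}\ge\frac{(4(1-\xi)k)^{j/2}}{j+1}. \tag{7}$$
Define
$$h=k^{-2}\sum_{i\le N}c_ie^{-(N-i)\tau}\chi_i(\cdot/\ell),\qquad A=k^{-2}(1+\kappa)^{-1/2}e^{-N\tau}.$$
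Only even $i$ occur, so $h$ is even. Relation (3) gives $|\chi_i^{(l)}|\le(i+l)^{l/2}$, whence $\|h\|_{C^2}\le C/k$. By Lemma 2,
$$g(w,\sigma)=A\,e^{w^2/4}\,\psi(w/\sqrt\kappa).$$
Together with (3) and $\partial_sg=s\,\partial_w^2g$, this proves (i).

For (ii), fix such a $w$ and a complex $z$ with $|z|\le k^{-1/2}$. The derivative bounds and Taylor's series give $|\chi_k((w+z)/\sqrt\kappa)|\le C$. Also
$$|e^{(w+z)^2/4}|\le Ce^{w^2/4},\qquad |(w+z)/\sqrt\kappa|^j\le C\,(4(1-2\xi)k)^{j/2}.$$
Using (7) and $(1-2\xi)/(1-\xi)\le e^{-\xi}$, we obtain
$$|g(w+z,\sigma)|\le B:=CkA\,e^{w^2/4-\xi^2k/2}.$$
Cauchy's estimate gives $|\partial_w^lg(w,\sigma)|\le l!\,k^{l/2}B$ for every $l$.

To vary $s$, put $v=(s^2-\sigma^2)/2=O(k^{-3})$, so that $\partial_vg=\partial_w^2g$. For $l\le2$, expand $\partial_w^lg$ in $v$ through order $k-1$. The Taylor polynomial is at most
$$\sum_{i<k}\frac{|v|^i}{i!}(2i+l)!\,k^{i+l/2}B\le Ck^3B\sum_{i<k}(2k^2|v|)^i\le Ck^3B .$$
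The global bound $|\partial_w^iP_sh|\le s^{-i}\sqrt{i!}\,\|h\|_\infty$ shows that the remainder is at most $(Ck^{-3})^k\le B$. This proves (ii) for large $k$. ∎

*Proof of Theorem 1.* Take $h$ from Lemma 3, with $\xi$ small, and set
$$c_1=\xi^2/9,\qquad \nu=Ae^{-c_1k},\qquad \phi(z)=z+\nu+h(z).$$
Define
$$y_1=\frac1{\sqrt m}\sum_ra_rw_r-1,\qquad y_2=\frac1{\sqrt m}\sum_ra_r+\tilde y,\qquad \tilde y=\frac1{\nu\sqrt m}\sum_ra_r\,g(w_r,s_r).$$
Since $h$ is even, the two residuals are $\pm y_1+\nu y_2$. Hence $\mathcal L=\frac12(y_1^2+\nu^2y_2^2)$.

*The limiting kernel.* By parity, $K$ is diagonal in the basis $(1,\mp1)/\sqrt2$. Its eigenvalues are $4$ and $2\int\big((\nu+g)^2+|\nabla g|^2\big)d\gamma$. Lemma 3(i) gives
$$cA^2\le\lambda_0\le Ck^2A^2 .$$
Thus $\nu^2=\lambda_0^{1+2c_2+o(1)}$, where $c_2=c_1/(2\tau(1+\xi))$. Choose $\xi$ so small that $c_2<1/2$ and $(\alpha-\varepsilon)(1+\xi)<\alpha(1-4\xi)$. For large $k$, the width assumption then implies
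$$k^{10}\le m\le e^{2\kappa(1-4\xi)k}.$$

*The initialization.* With probability $1-o(1)$, the initial weights satisfy
$$\max_r\{w_r^2,a_r^2\}\le4\kappa(1-3\xi)k,\qquad \Big|\frac1m\sum_rw_r\Big|\le k^{-3},$$
$$\frac1m\sum_r(a_r^2+w_r^2)=2+o(1),\qquad \frac1m\sum_r(1+a_r^2)e^{w_r^2/2}\le k .$$
The first statement is a union bound, and the next two follow from Chebyshev's inequality. For the last, apply Markov's inequality on the first event, using $\mathbb E[e^{w^2/2}\mathbf 1_{|w|\le C\sqrt k}]=O(\sqrt k)$.

Let $\mathcal B=\{\theta:\max_r|\theta_r-\theta_r(0)|\le k^{-3}\}$. Throughout $\mathcal B$, Lemma 3(ii) gives $|\nabla\tilde y|^2\le Cke^{-4c_1k}\le e^{-2c_1k}$. Consequently, on $\mathcal B$,
$$1\le|\nabla y_1|^2\le3,\qquad |\nabla y_2|^2\le2,\qquad |\langle\nabla y_1,\nabla y_2\rangle|\le3k^{-3}. \tag{8}$$
Testing $\Theta(0)$ on $(1,1)/\sqrt2$ yields $\lambda_{\min}(\Theta(0))\le4\nu^2\le\lambda_0^{1+c_2}$.

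Given the $w_r(0)$, both $y_1(0)+1$ and $y_2(0)$ are centered Gaussians, with variances tending to one in probability. We may therefore also assume
$$|y_1(0)|\le\sqrt k,\qquad k^{-1/2}\le|y_2(0)|\le\sqrt k .$$

*The trajectory.* The flow is $\dot\theta=-y_1\nabla y_1-\nu^2y_2\nabla y_2$. Run it until $T=1/(k\nu^2)$, stopping earlier if it reaches $\partial\mathcal B$ or if $|y_2-y_2(0)|$ reaches $|y_2(0)|/2$. Until then, (8) gives
$$|y_1(t)|\le\sqrt k\,e^{-t}+6k^{-5/2}\nu^2,\qquad\text{so}\qquad \int|y_1|\,dt\le2\sqrt k .$$
It follows that
$$|y_2(t)-y_2(0)|\le6k^{-5/2}+\frac{4|y_2(0)|}k<\frac{|y_2(0)|}2,$$
$$|\theta_r(t)-\theta_r(0)|\le2\sqrt k\cdot C\sqrt{k/m}+2k^{-1/2}\big(m^{-1/2}+e^{-c_1k}\big)\le Ck^{-4}.$$
Neither early stop occurs. For all $t\le T$ we thus have $\mathcal L(t)\ge\nu^2/(8k)$, while $\mathcal L(0)\le k$. Finally, $T\ge\lambda_0^{-1-c_2}$ and $\nu^2/(8k^2)\ge\lambda_0^2$ for large $k$. ∎

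### 5.3 The Upper Bound

Choose $p\in(2,4]$ with $b=1-2/p=\sqrt\varepsilon$. Since $\operatorname{artanh}y\le y+y^3$ on $[0,1/2]$,
$$\vartheta\le b(\alpha+\varepsilon). \tag{9}$$
All constants below are uniform in $p$. Assumption 4.1 gives $K_{ii}\le C$, so $\lambda_0\le C$ and $\|K\|\le Cn$.

Let $u_1,\dots,u_n$ be the columns of $K^{-1/2}$, and abbreviate $h_i=h_{u_i}$ and $g_i=g_{u_i}$. Then $\|g_i(\cdot,\sigma\mathbf 1)\|_2\le1$. Set
$$M=C\sqrt{n/\lambda_0},\qquad \Lambda=\log M,\qquad r_0=\frac c{d\Lambda},$$
with $C$ large and $c$ small. Then $\Lambda\ge1$, each $h_i$ is $M$-Lipschitz, and each has norm at most $M$ in $L^2(N(0,\rho^{-2}I))$.

We first extend Theorem 3 to derivatives at nearby means and variances.

**Lemma 4.** Let $G_i(w)$ be the supremum of $|\partial_w^\beta g_i(w',s)|$ over multi-indices $|\beta|\le4$ and over all $w',s$ with $|w_j'-w_j|\le r_0$ and $|s_j-\sigma|\le r_0$ for every $j$. Then
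$$\|G_i\|_2\le Cd^4\Lambda^3,\qquad \|G_i\|_p\le Cd^5\Lambda^3M^\vartheta .$$

*Proof.* Drop the index $i$. Decompose $h=\sum_kh^{[k]}$ by Hermite degree in $L^2(N(0,\rho^{-2}I))$. Then $g^{[k]}=P_\sigma h^{[k]}$ is the degree-$k$ Hermite component of $P_\sigma h$ for $\gamma$, and its norm is $\rho^k$ times that of $h^{[k]}$. Hence
$$\|g^{[k]}\|_2\le\min(1,M\rho^k).$$

For these polynomials,
$$\mathbb E\,h^{[k]}(w'+s\odot\zeta)=\exp\Big(\sum_j\Big[z_j\partial_j+\frac{s_j^2-\sigma^2}2\partial_j^2\Big]\Big)g^{[k]}(w),\qquad z=w'-w .$$
On polynomials of degree at most $k$, each $\partial_j$ has $L^2(\gamma)$ operator norm at most $\sqrt k$. Expand the exponential and bound each coefficient by its supremum. The contribution of $h^{[k]}$ to $G$ then has $L^2$ norm at most $Cd^4(1+k)^2e^{Cdr_0k}\|g^{[k]}\|_2$.

These contributions may be summed. Indeed, $h\mapsto\partial^\beta g(w',s)$ is a bounded functional on $L^2(N(0,\rho^{-2}I))$, because $s_j^2<2\rho^{-2}$. Thus
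$$\|G\|_2\le Cd^4\sum_k(1+k)^2e^{Cck/\Lambda}\min(1,M\rho^k)\le Cd^4\Lambda^3 .$$
For the last step, choose $c$ with $e^{Cc}\le\rho^{-1/2}$ and split the sum at $k=\Lambda/\log(1/\rho)$.

Now let $G'$ be the same supremum restricted to $|\beta|\ge1$, and put $\sigma_1^2=\sigma^2(1-1/(2\Lambda))$. For small $c$ we have $s_j^2-\sigma_1^2\ge\sigma^2/(4\Lambda)$. Each function in this supremum has the form $P_{\sigma_1}\tilde h$, where $\tilde h$ is a translate of
$$\partial^\beta\big[h*N(0,\operatorname{diag}(s_j^2-\sigma_1^2))\big].$$
Placing one derivative on $h$ and the others on the density gives $|\tilde h|\le C\Lambda^{3/2}M$. Replacing $\sigma$ by $\sigma_1$ changes $\vartheta$ by $O(1/\Lambda)$, and so changes $M^\vartheta$ by a bounded factor. Theorem 3 therefore gives $\|G'\|_p\le Cd^4\Lambda^3M^\vartheta$.

Finally, $G\le|P_\sigma h|+CG'$ by the mean value theorem. The $L^p$ Poincaré inequality gives $\|P_\sigma h\|_p\le1+C\sqrt d\,\|G'\|_p$. ∎

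We now pass to the whitened network
$$F(\theta)=(\Theta^\infty)^{-1/2}\hat f=\frac1{\sqrt m}\sum_r\Psi(\theta_r),\qquad \Psi_{ik}(a,w,s)=a_k\,g_i(w,s).$$
Its kernel is $\Gamma=DF\,DF^\top=(\Theta^\infty)^{-1/2}\Theta(\Theta^\infty)^{-1/2}$, so $\mathbb E\,\Gamma(0)=I$. Define the i.i.d. variables
$$H_r=\sup_{|\omega-\theta_r(0)|\le r_0}\big(|D\Psi(\omega)|+|D^2\Psi(\omega)|\big).$$
The identity $\partial_{s_j}g_i=s_j\partial_{w_j}^2g_i$ gives $H_r\le Cd^2(1+|a_r(0)|)\sum_iG_i(w_r(0))$. With $Q=Cnd^8\Lambda^3$, Lemma 4 yields
$$\mathbb EH_r^2\le Q^2,\qquad (\mathbb EH_r^p)^{1/p}\le QM^\vartheta .$$
The width enters the rest of the argument only through
$$\eta=\frac{4Q^2M^{2\vartheta}}{\delta\,m^b}.$$

**Lemma 5 (Initialization).** If $\eta\le(4nd)^{-2}$, then with probability at least $1-\delta$,
$$\frac1m\sum_{r\in S}H_r^2\le\eta|S|^b\ \text{ for every }S\subseteq[m],\qquad \frac1m\sum_rH_r^2\le\frac{4Q^2}\delta,$$
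$$\|\Gamma(0)-I\|\le\frac14,\qquad |F(\theta(0))|^2\le\frac{4nd}\delta .$$

*Proof.* We apply Markov's inequality four times, each with failure probability $\delta/4$. First, $(m^{-1}\sum H_r^p)^{2/p}\le4Q^2M^{2\vartheta}/\delta$, and Hölder's inequality gives the bound for every $S$. The second bound follows from $\mathbb EH_r^2\le Q^2$.

Each entry of $\Gamma(0)$ is an average of i.i.d. variables bounded in absolute value by $H_r^2$. By the inequality of [21] with $q=p/2$, its expected deviation is at most $4m^{-b}Q^2M^{2\vartheta}=\delta\eta$. Hence $\mathbb E\|\Gamma(0)-I\|\le\delta/16$. Lastly, $\mathbb E|F(\theta(0))|^2\le nd$. ∎

Work on this event. Let $\Delta\in\mathbb R^{nd}$ be the residual vector, and rescale time by $n$, so that $\dot\theta=-J^\top\Delta$ and $\dot\Delta=-\Theta\Delta$. Initially,
$$|\Delta(0)|^2\le Cn^2d/\delta,\qquad |(\Theta^\infty)^{-1/2}\Delta(0)|\le R+\sqrt{4nd/\delta}. \tag{10}$$
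While $\Gamma\succeq I/2$, we have $-\frac d{dt}|\Delta|=|\dot\theta|^2/|\Delta|\ge\sqrt{\lambda_0/2}\,|\dot\theta|$. Therefore
$$\int_t^{t'}|\dot\theta|\le\sqrt{2/\lambda_0}\;|\Delta(t)|. \tag{11}$$
If $\Gamma\succeq I/2$ for all time, then $|\Delta(t)|^2\le e^{-\lambda_0t}|\Delta(0)|^2$, which is (1) in the original time. The next two lemmas establish this lower bound on $\Gamma$.

**Lemma 6 (Training with bounded $R$).** If $\eta\le c\,r_0^2\big/\big(\Lambda(R^2+n^2d/\delta)\big)$, then $\Gamma(t)\succeq I/2$ for all $t$.

*Proof.* Let $\operatorname{len}(t)=\int_0^t|\dot\theta|$. Stop the flow when a unit has moved by $r_0$, when $\lambda_{\min}(\Gamma)=1/2$, or when $\operatorname{len}=r_0/(10\sqrt\eta)$. All estimates below hold up to this time.

Lemma 5 gives $H_r^2/m\le\eta$ for each $r$. Hence
$$\Big\|\frac d{dt}DF\Big\|\le\sqrt\eta\,|\dot\theta|,\qquad |\dot\theta_r|\le\sqrt\eta\,|(\Theta^\infty)^{1/2}\Delta|\le\sqrt{2\eta}\,|\dot\theta| .$$
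Each unit thus moves by at most $r_0/7$. The least singular value of $DF$ stays at least $\sqrt{3/4}-1/10>\sqrt{1/2}$. Only the length condition can stop the flow.

Put $W=\Delta^\top\Theta^{-1}\Delta$ and $y=\Gamma^{-1}(\Theta^\infty)^{-1/2}\Delta$. Then $|DF^\top y|^2=W$ and $|y|^2\le2W$, so
$$\dot W=-2|\Delta|^2-y^\top\dot\Gamma y\le-2|\Delta|^2+3\sqrt\eta\,|\dot\theta|\,W .$$
Multiply by $e^{-3\sqrt\eta\operatorname{len}}\ge1/2$ and integrate. This gives $\int|\Delta|^2dt\le W(0)$. Since $\frac d{dt}|\Delta|^2=-2|\dot\theta|^2$, monotonicity and integration by parts give
$$t|\Delta(t)|^2\le W(0),\qquad \int(1+t)|\dot\theta|^2dt\le\tfrac12\big(|\Delta(0)|^2+W(0)\big).$$

By Cauchy–Schwarz, the length up to time $1/\lambda_0$ is at most
$$\sqrt{\big(|\Delta(0)|^2+W(0)\big)\log(1+1/\lambda_0)} .$$
By (11), the length after that time is at most $\sqrt{2W(0)}$. Using (10), the total length is at most $C\sqrt{\Lambda(R^2+n^2d/\delta)}$. This is less than $r_0/(10\sqrt\eta)$, so the flow is never stopped. ∎

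For large $R$ we allow some units to move far, and show that the remaining ones keep the kernel positive.

**Lemma 7 (Training with arbitrary targets).** Suppose $\phi'$ is Lipschitz. Put
$$r_1=\min\Big(r_0,\frac{\sqrt\delta}{40Q}\Big),\qquad N_1=\frac{2|\Delta(0)|^2}{\lambda_0r_1^2}.$$
If $\eta N_1^b\le1/400$, then $\Gamma(t)\succeq I/2$ for all $t$.

*Proof.* The loss is nonnegative and has a locally Lipschitz gradient, so the flow exists globally. Suppose $\lambda_{\min}(\Gamma)$ first reaches $1/2$ at time $t$. By (11), the set $S$ of units displaced by more than $r_1$ has size at most $N_1$.

Discard the columns of $DF(\theta(t))$ belonging to $S$, and compare the others with their initial values. For every unit vector $y$,
$$|DF(\theta(t))^\top y|\ge\sqrt{\tfrac34}-\Big(\frac1m\sum_{r\in S}H_r^2\Big)^{1/2}-r_1\Big(\frac1m\sum_rH_r^2\Big)^{1/2}\ge\sqrt{\tfrac34}-\frac1{10}.$$
This exceeds $\sqrt{1/2}$, a contradiction. ∎

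*Proof of Theorem 2.* By (9), $M^{2\vartheta}\le C(n/\lambda_0)^{b(\alpha+\varepsilon)}$. The quantities $Q$, $\Lambda$, $1/r_0$, $1/r_1$ and, on the event of Lemma 5, $|\Delta(0)|$ are bounded by fixed powers of $\Xi$.

Fix any constant $C'$, and take $C$ in the theorem large enough. The three width conditions then give, respectively,
$$\eta\le\Xi^{-C'},\qquad \eta\le\big(\Xi(1+R)\big)^{-C'},\qquad \eta\le\Xi^{-C'}(\lambda_0/n)^b .$$
For large $C'$, Lemma 5 applies in all three cases and proves (a). Lemmas 6 and 7 prove (b) and (c). ∎

## 6 Examples

### 6.1 ReLU Units Need Exponential Width for Kernel Concentration

The activations in Theorem 1 vary with $\lambda_0$. A fixed standard activation already forces a positive exponent in Theorem 2(a).

**Proposition 1.** Let $\phi$ be ReLU, let $n$ be odd, and let $x_i=x_i^{(e)}$ be $n$ equally spaced points on the unit circle. Then $\lambda_0=e^{-2\tau n+O(\log n)}$. If $0<\varepsilon<\kappa$ and $m\le e^{(\kappa-\varepsilon)n}$, then $\lambda_{\min}(\Theta(0))\le e^{-cn}\lambda_0$ with probability $1-o(1)$.

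*Proof.* Let $\varphi_i$ be the angle of $x_i$. Keeping only the output-weight part of $K$, and expanding in Hermite polynomials, gives
$$K\succeq\Big[\sum_l\beta_l\,\rho^{2l}\cos^l(\varphi_i-\varphi_j)\Big]_{ij},$$
where $\beta_l$ are the squared Hermite coefficients of ReLU. We have $\beta_0=1/(2\pi)$, and $\beta_l=((l-3)!!)^2/(2\pi\,l!)\ge cl^{-3}$ for even $l\ge2$.

Let $\pi_{l,j}\in[0,1]$ be the $j$th Fourier coefficient of $\cos^l$. Since $\rho^{-2}=\cosh2\tau$, the Fourier series of $(1-\rho^2\cos\varphi)^{-1}$ gives
$$\sum_l\rho^{2l}\pi_{l,j}=e^{-2\tau|j|}/\sqrt{1-\rho^4}.$$
For even $|j|<n$, only even $l$ contribute, and those with $l\le Cn$ contribute at least half of the sum. Every residue class modulo $n$ contains such a $j$. So every eigenvalue of the circulant matrix above is at least $cn^{-2}e^{-2\tau n}$.

For the upper bounds, let $n\ge5$ and test on the complex unit vector $u_i=n^{-1/2}e^{-3\mathrm i\varphi_i}$. The only odd Fourier modes of $(\cos\varphi)_+$ are $\pm1$. Hence $h_u$ has only even angular modes $j\equiv-3\pmod n$, and these satisfy $|j|\ge n-3$. Smoothing commutes with rotations, so the derivatives of $P_\sigma h_u$ of order at most two have only modes $|j|\ge n-5$.

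At $x+\mathrm iy$, these derivatives are bounded by $C\sqrt n(1+|x|+|y|)^3e^{|y|^2/(2\sigma^2)}$. Shifting the angle by $\pm\mathrm it$ in each Fourier coefficient gives $|y|=|w|\sinh t$. Thus, for $t\in[\tau/2,2\tau]$ and $s=\sigma\mathbf 1$,
$$|g_u|^2+|\nabla_{w,s}g_u|^2\le Cn(1+|w|)^6\exp\Big(-2tn+\frac{|w|^2}2\cdot\frac{\sinh^2t}{\sinh^2\tau}\Big).$$
Integrating with $t=\tau-1/n$ gives $\lambda_0\le n^Ce^{-2\tau n}$.

At the stated width, all $|w_r|^2/2\le(\kappa-\varepsilon/2)n$ with probability $1-o(1)$. Restricted to this event, the quadratic form of $\Theta(0)$ at $u\otimes(1,0)$ has expectation at most
$$n^C\exp\Big(n\Big[-2t+\Big(\kappa-\frac\varepsilon2\Big)\Big(\frac{\sinh^2t}{\sinh^2\tau}-1\Big)\Big]\Big),\qquad \tau\le t\le2\tau .$$
At $t=\tau$ the bracket equals $-2\tau$ and has derivative $-\varepsilon/\kappa$. Take $t$ slightly larger than $\tau$ and apply Markov's inequality. ∎

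### 6.2 A Sublinear Exponent Requires a Condition on the Targets

**Proposition 2.** Let $\sigma\le1/4$, $n=d=1$ and $x_1=x_1^{(e)}=1$. Let $\phi(z)=v\cos(z/\sigma)$ with $0<v\le\sigma^2$, so that $|\phi'|,|\phi''|\le1$. Then $\lambda_0\asymp v^2/\sigma^2$, and (1) fails with probability at least $1/2$ whenever $m\le1/(600\sigma^2\lambda_0)$.

*Proof.* The smoothed unit is $ve^{-s^2/(2\sigma^2)}\cos(w/\sigma)$. This gives $v^2/(e\sigma^2)\le\lambda_0\le2v^2/(e\sigma^2)$.

Let $a\in\mathbb R^m$ collect the output weights. Then $|\hat f|\le v|a|$ and $|\dot a|\le v|\hat f-1|$. By Markov's inequality, $v|a(0)|\le0.1$ with probability at least $1-100v^2m\ge1/2$. On this event $|\hat f-1|\le1.1$ at all times, so $|\hat f(t)|\le0.1+1.1v^2t$.

At $t=1/(3v^2)$ we get $\mathcal L(t)/\mathcal L(0)\ge(0.5/1.1)^2>1/5$, whereas $e^{-\lambda_0t}\le e^{-16/(3e)}<1/5$. ∎

Letting $v\to0$ shows that, with no bound on $R$, the exponent is at least $1$ for these noise levels. Taking $v=\sigma^2\to0$ shows that no exponent below $2$ holds with constants independent of $\sigma$.

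## 7 Conclusion

For the stochastic autoencoder of Wang and Huang, the width needed to guarantee the NTK convergence rate has worst-case exponent exactly $\alpha(\sigma)=\tanh\tau/\tau$ in $1/\lambda_0$. The same exponent governs kernel concentration for arbitrary encoders. Both directions come from one extremal problem for Gaussian smoothing, whose solution is asymptotically attained by Hermite functions.

Two questions remain open. For convergence with unrestricted targets, we have only placed the exponent between $\alpha$ and $1+\alpha$, and between $1$ and $1+\alpha$ when $\sigma\le1/4$. Our results also concern only the reconstruction loss of the mean output, and do not determine the exponent when a KL term is added.

## References

[1] L. Wang, W. Huang. On the convergence analysis of over-parameterized variational autoencoders: a neural tangent kernel perspective. arXiv:2409.05349, 2024.

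[2] D. P. Kingma, M. Welling. Auto-encoding variational Bayes. arXiv:1312.6114, 2013.

[3] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[4] S. S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.

[5] T. V. Nguyen, R. K. W. Wong, C. Hegde. Benefits of jointly training autoencoders: an improved neural tangent kernel analysis. IEEE Trans. Inf. Theory 67, 2021.

[6] S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.

[7] A. Munteanu, S. Omlor, Z. Song, D. P. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. arXiv:2206.12802, 2022.

[8] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. ICML, 2017.

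[9] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. JMLR 18, 2017.

[10] S. Arora, S. S. Du, W. Hu, Z. Li, R. Wang. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.

[11] W. Huang, C. Liu, Y. Chen, R. Y. D. Xu, M. Zhang, T.-W. Weng. Analyzing deep PAC-Bayesian learning with neural tangent kernel. TMLR, 2023.

[12] E. Clerico, G. Deligiannidis, A. Doucet. Wide stochastic networks: Gaussian limit and PAC-Bayesian training. ALT, 2023.

[13] E. Nelson. The free Markoff field. J. Funct. Anal. 12, 1973.

[14] M. Boué, P. Dupuis. A variational representation for certain functionals of Brownian motion. Ann. Probab. 26, 1998.

[15] C. Borell. Diffusion equations and geometric inequalities. Potential Anal. 12, 2000.

[16] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist. 49, 2013.

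[17] Y. Hariya, S. Watanabe. The Boué–Dupuis formula and the exponential hypercontractivity in the Gaussian space. arXiv:2110.14852, 2021.

[18] A. Eskenazis, P. Ivanisvili. Polynomial inequalities on the Hamming cube. Probab. Theory Related Fields 178, 2020.

[19] H. Zhu, C. K. I. Williams, R. Rohwer, M. Morciniec. Gaussian regression and optimal finite dimensional linear models. In *Neural Networks and Machine Learning*, Springer, 1998.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

[21] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist. 36, 1965.

[22] J. Indritz. An inequality for Hermite polynomials. Proc. Amer. Math. Soc. 12, 1961.

[23] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
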